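# How Shallow Can a Learned Index of Linear Models Be in the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

The PGM-Index is usually regarded as the learned index with guarantees, and the Recursive Model Index (RMI) as its faster but unpredictable competitor. We determine the best worst-case height of both architectures on static sets of $w$-bit integer keys. Suppose the keys have an error-bounded piecewise linear approximation with $m$ segments.

❶ *How shallow can an RMI be?* An RMI made only of linear models, with no search between layers, can compute that approximation exactly using $(2+o(1))m$ models and height $O(\min\{\log m,\ w/\log m+\log\log m\})$. No distributional assumption is needed.

❷ *Can a PGM-Index do the same?* It cannot, however its segments are chosen. Its best worst-case height is $\Theta(\min\{\log m,\sqrt w\})$, and the lower bound also holds for every RMI whose routing preserves key order.

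Both bounds are tight for constant error parameters, $w\ge 2\log m$, and indexes of size up to $m\log^{O(1)}m$. If also $w=O(\log m)$, the two heights are $\Theta(\log\log m)$ and $\Theta(\sqrt{\log m})$, an exponential gap. In that case the RMI matches the cell-probe lower bound for all deterministic rank predictors of this size.

## 1 Introduction

A learned index predicts the position of a key in a sorted array of $N$ keys. If the prediction is within $\epsilon$ of the truth, a short search finishes the lookup. The standard way to guarantee this is an error-bounded piecewise linear approximation ($\epsilon$-PLA). Given an $\epsilon$-PLA with $m$ segments, the remaining task is to route a query to its segment.

Two architectures do so with further linear models. In the PGM-Index [5], each level approximates the level below it, and a local search corrects each prediction. In the RMI [8], the rounded prediction is the address of the next model. In both, the height governs the cost of routing.

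Liu et al. [9] compared the two. They argued that the PGM-Index has height $O(\log\log N)$ when the gaps between keys are i.i.d. They also observed that RMIs are often faster, but that the error of an RMI is hard to bound in advance. Chen and Zhang [1] later showed that the standard PGM-Index has logarithmic height on such inputs, and recovered expected height $O(\log\log N)$ with a modified index.

These analyses concern random keys and particular construction algorithms. They leave open what each architecture can achieve on an arbitrary key set.

**Q1: How Shallow Can an RMI with Guaranteed Error Be?** We prove that every $\epsilon$-PLA with $m$ segments on $w$-bit integers is computed exactly by a linear RMI with $(2+o(1))m$ models and height

$$O\Big(\min\Big\{\log m,\ \frac{w}{\log m}+\log\log m\Big\}\Big).\tag{1}$$

In particular, for fixed $\epsilon$, every set of $N$ integers from a universe of size $N^{O(1)}$ has a linear-size RMI of height $O(\log\log N)$. The lookup algorithm is the ordinary one: evaluate a line, round, and repeat. It keeps nothing but the query and the address of the current model.

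**Q2: Can a Better Construction Make the PGM-Index Equally Shallow?** For constant error parameters, we prove that a PGM-Index with at most $2m$ segments can always reach height

$$O\big(\min\{\log m,\ \sqrt w\}\big),\tag{2}$$

provided that segments may start at points that are not keys. In the worst case it can do no better. The obstacle is that its levels are sorted. Our RMI sends distant parts of the universe to overlapping ranges of the next layer, and restores key order only near the leaves.

The contributions are as follows. In ❷ and ❸, the error parameters are constants, $w\ge2\log m$, and the size budget lies between $3m$ and $m\log^{O(1)}m$.

❶ **A distribution-free RMI.** Bound (1) holds for every key set and every query. The RMI is built from the PLA in expected $O(m)$ time (Theorem 3.5).

❷ **Optimality.** Bound (1) is tight for linear RMIs. For $w=O(\log m)$, it is tight for all deterministic data structures that predict ranks without reading the key array (Theorem 4.2).

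❸ **An exponential separation.** Bound (2) is tight for PGM-Indexes, and its lower bound extends to order-preserving RMIs (Theorems 5.2 and 5.3, Corollary 5.4).

These results are asymptotic. Our models are set by a combinatorial algorithm rather than by regression, and we claim no practical speedup.

Section 2 gives definitions and earlier bounds. Section 3 constructs the RMI, and Section 4 proves it optimal. Section 5 treats the PGM-Index. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

Logarithms have base 2, and $[n]=\{0,\dots,n-1\}$. Throughout, $m$ is sufficiently large and $m\le2^w$. The error parameters $\epsilon$ and $\epsilon_i$ are positive integers.

### 2.1 Learned Indexes

Let $\mathcal K\subseteq[2^w]$ be a set of $N$ keys, and let $\mathrm{rank}(k)\in\{1,\dots,N\}$ be the position of $k$ in sorted order. A function $f$ is *$\epsilon$-accurate* if $|f(k)-\mathrm{rank}(k)|\le\epsilon$ for all $k\in\mathcal K$. The same terms apply to any finite set of reals.

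**Definition 2.1 ($\epsilon$-PLA).** A PLA with $m$ segments has real starting points $s_0<\dots<s_{m-1}$ and is linear on each $[s_j,s_{j+1})$. The first and last segments extend to $-\infty$ and $+\infty$. An $\epsilon$-PLA is an $\epsilon$-accurate PLA.

A constant function is $\epsilon$-accurate on any $2\epsilon+1$ consecutive keys, so $\lceil N/(2\epsilon+1)\rceil$ segments always suffice. An $\epsilon$-PLA with the fewest segments can be found in linear time [5, 10].

In our upper bounds, we normalize a PLA with at most $m$ segments to have exactly $m$, with integer starting points $0=s_0<\dots<s_{m-1}<2^w$. This is done by rounding starting points up, dropping segments that miss $[2^w]$, and splitting others. The values on $[2^w]$ do not change.

**Definition 2.2 (PGM-Index [5, 9]).** An $(\epsilon_i,\epsilon)$-PGM-Index of height $H$ has levels $0,\dots,H-1$. Level 0 is an $\epsilon$-PLA of $\mathcal K$. Each higher level is an $\epsilon_i$-PLA of the starting points of the level below. Level $H-1$ has one segment. The *size* is the total number of segments.

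A level need not be built greedily, and its starting points need not be keys.

**Definition 2.3 (Linear RMI [8]).** A linear RMI of height $H$ has layers $0,\dots,H-1$. Layer $j$ is an array of $M_j$ linear functions $f_{j,p}(x)=ax+b$ with real coefficients, and $M_0=1$. A query $x$ visits the positions

$$p_0(x)=0,\qquad p_{j+1}(x)=\lfloor f_{j,p_j(x)}(x)\rfloor\ \text{ clamped to }[M_{j+1}].$$

The output is $f_{H-1,p_{H-1}(x)}(x)$, and the *size* is $\sum_jM_j$. The RMI is *order-preserving* if every $p_j$ is nondecreasing on $[2^w]$.

### 2.2 Existing Theoretical Results

Table 1 compares the known bounds with ours. The earlier sub-logarithmic bounds listed there assume random keys and hold in expectation.

**Table 1. Lookup bounds for constant error parameters.**

| Result | Index | Keys | Lookup time | Size |
|---|---|---|---|---|
| [5] | Standard PGM-Index | Arbitrary | $O(\log m)$, worst case | $O(m)$ |
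| [16] | Piecewise constant RMI | I.i.d., density conditions | $O(\log\log N)$, expected | $O(N\log N)$ |
| [3] | Equal-width table | I.i.d., density conditions | $O(1)$, expected | $O(N)$ |
| [1] | Modified PGM-Index | I.i.d. gaps with moment conditions, or smooth density | $O(\log\log N)$, expected | $O(N/\epsilon^2)$ |
| Theorem 3.5 | Linear RMI | Any integers, $w=O(\log m)$ | $O(\log\log m)$, worst case | $(2+o(1))m$ |
| Theorem 5.3 | PGM-Index | Any integers, $w=O(\log m)$ | $O(\sqrt{\log m})$, worst case | $2m$ |

We use one external theorem. In the cell-probe model, computation is free and only memory reads are counted.

**Theorem 2.4 (Pătraşcu and Thorup [11]).** Fix $\gamma>1$ and $c\ge0$, and let $\ell=\gamma\log n$. Every deterministic cell-probe data structure for predecessor search in $n$-element subsets of $[2^\ell]$ that uses $O(n\log^cn)$ cells of $\ell$ bits needs $\Omega(\log\log n)$ probes in the worst case.

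We also use an elementary tail bound. If $Z$ is a sum of independent indicator variables and $j\geq1$ is an integer, a union bound over $j$-element subsets gives

$$\Pr[Z\ge j]\le\mathbf E[Z]^j/j!.\tag{3}$$

## 3 Why Can RMIs Be So Shallow?

### 3.1 Motivation and Road Map

A linear model can split an interval into equal parts and send each part to its own model. An RMI can therefore simulate a trie. A shallow trie has large fan-out, however, and most of its slots are empty. To save space, the slot ranges of different nodes must overlap.

Overlap creates a difficulty that ordinary hashing does not have. A query that lands in a shared slot has forgotten which node sent it there. If the child it wanted does not exist, it has no stored address to return to. Binary search over prefix lengths, the classical route to $\log\log$ time [13, 14], may need such a return in every round.

We overcome this in three steps.

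❶ Lemma 3.1 walks down an overlapped trie. Collisions are resolved in order of subtree size, which makes their costs telescope. A failed walk reports only the depth at which it failed.

❷ Lemmas 3.2 and 3.3 group trie nodes into families. Given its family, a forgotten node can be recovered from the query in constant time.

❸ Lemma 3.4 uses recovery to test for a child in constant time without losing the parent. Theorem 3.5 combines three walks with a binary search made of these tests.

### 3.2 Jump Programs

A *block of depth $\ell$* is a set $\{a2^{w-\ell},\dots,(a+1)2^{w-\ell}-1\}$ with $a\in[2^\ell]$. When a block is cut into $2^d$ equal parts, we number them from the left and call their numbers *digits*. The digit of a point is that of the part containing it.

A *jump program* is an array of cells, one of which is the start. A terminal cell holds an output. Every other cell holds integers $(s,j,b)$ and, on input $x\in[2^w]$, passes control to cell

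$$b+\lfloor(x-s)/2^j\rfloor.\tag{4}$$

There is no other memory. The *time* is the number of jumps made. We use three kinds of instruction.

* **Goto.** The cell $(0,w,b)$ always jumps to $b$.
* **Comparison.** For $0\le s\le2^w$, the cell $(s,w,b)$ jumps to $b$ if $x\ge s$, and to $b-1$ otherwise. With gotos in those two cells, a two-way branch costs $O(1)$ cells and time.
* **Digit jump.** A *table* is a contiguous range of cells. If $x$ is known to lie in a block $v$, one instruction jumps to position $o+a$ of a chosen table. Here $a$ is the digit of $x$ in $v$, and $o$ is a chosen *offset*. In (4), $s$ is the left end of $v$ and $2^j$ is the length of a part.

Subprograms have entry and exit cells, which are joined by gotos. Unreachable cells may hold anything.

Fix the parameters

$$\omega=\Big\lfloor\frac{\log m}{8}\Big\rfloor,\quad t=\Big\lceil\frac w\omega\Big\rceil,\quad \tau=\Big\lfloor\frac\omega t\Big\rfloor,\quad W=2^\omega,\quad F=2^\tau,\quad\kappa=\lceil\log m\rceil+3.$$

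In Lemmas 3.1–3.4 we assume $t\le\omega$. It follows that

$$w\le\log^2m,\qquad 2\le F\le F^t\le W\le m^{1/8},\qquad\omega/\tau\le2t.$$

By (3), a sum of independent indicators with mean at most 1 exceeds $\kappa$ with probability at most $2^{-\kappa}\le1/(8m)$.

Fix also a set $P\subseteq[2^w]$ of $n$ points, where $1\le n\le m$. Let $T_\ell$ be the set of depth-$\ell$ blocks that meet $P$. The *weight* of a block $v$ is $n_v=|v\cap P|$.

### 3.3 Theoretical Analysis

**Lemma 3.1 (Walk).** Let $0=\ell_0<\dots<\ell_D\le w$, with $D\le3t$ and $\ell_{i+1}-\ell_i\le\omega$. There is a jump program with $O((n+W)\log^2m)$ cells and time $O(t+\log\log m)$ that behaves as follows.

* If $x\in v\in T_{\ell_D}$, it reaches an exit $\langle v\rangle$.
* Otherwise it reaches an exit $\langle i\rangle$, where $i$ is the last index such that $x$ lies in a block of $T_{\ell_i}$.

*Proof.* Give each $v\in T_{\ell_i}$ a cell, which will be reached only when $x\in v$. The start is the cell of the whole universe. For $i<D$, the *children* of $v$ are the blocks of $T_{\ell_{i+1}}$ inside $v$. The cell of $v$ makes a digit jump with an offset $o_v$. We say that its child with digit $a$ is *placed* at position $o_v+a$.

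*Choosing the offsets.* Fix $i$ and take a table of $4n+W$ cells. Draw the offsets of the blocks in $T_{\ell_i}$ independently and uniformly from $[4n]$. For a child $u$ of $v$, let $Z_u$ count the children of other blocks that have weight at least $n_u$ and are placed at the same position as $u$.

Condition on $o_v$. Each other block places at most one child at that position, so $Z_u$ is a sum of independent indicators. At most $n/n_u$ children have weight at least $n_u$, so the mean is at most $1/(4n_u)$. Put

$$\rho_u=\Big\lceil\frac{\log(4n_v)}{\log(4n_u)}\Big\rceil.$$

By (3), $\Pr[Z_u\ge\rho_u]\le(4n_u)^{-\rho_u}\le1/(4n_v)$.

Call $v$ *good* if $Z_u<\rho_u$ for all its children $u$. It has at most $n_v$ children, so it is good with probability at least $3/4$. By Markov's inequality, at least half of the blocks are good with probability at least $1/2$.

Fix such an outcome and let only the good blocks use this table. Repeat with a new table for the remaining blocks. At most $\log n+1$ tables are needed for this $i$.

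*Resolving collisions.* At each table position, list the children placed there by nonincreasing weight. A child $u$ is among the first $\rho_u$ items of its list. In particular, every list has length $O(\log m)$.

The cell at that position goes to the following search. For $r=0,1,2,\dots$, binary search the first $2^{2^r}$ items, arranged in key order, for a block containing $x$. If one is found, go to its cell. If the whole list has been searched without success, go to $\langle i\rangle$.

The search uses $O(1+z)$ cells for a list of length $z$. It finds the $p$-th item in time $O(1+\log p)$, and it fails in time $O(\log\log m)$. If $x$ lies in a child of $v$, the digit jump lands where that child is placed, and the child is found. Otherwise $x$ lies in no block of $T_{\ell_{i+1}}$, and the search fails. So the program is correct.

*Cost.* Let $v_0,\dots,v_e$ be the blocks visited. Weights do not increase along this path, so $\rho_{v_{i+1}}\le2\log(4n_{v_i})/\log(4n_{v_{i+1}})$. The successful steps take total time

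$$O\Big(\sum_{i<e}\big(1+\log\log(4n_{v_i})-\log\log(4n_{v_{i+1}})\big)\Big)=O(D+\log\log m).$$

At most one step fails. Each of the $D=O(\log m)$ steps uses $O((n+W)\log m)$ cells. ∎

The next lemma finds regular structure in any large collection of blocks. Let $V$ be a set of blocks of the same depth. A *grid* in $V$ consists of:

* a block $u$, cut into $W$ equal parts;
* a set $A\subseteq[W]$ of $F$ digits;
* distinct blocks $v_{\phi,a}\in V$, for $\phi\in[W]$ and $a\in A$, such that $v_{\phi,a}$ lies in part $a$ of $u$.

For each $\phi$, the set $\{v_{\phi,a}:a\in A\}$ is a *family*. A grid thus has $W$ families of $F$ blocks each.

**Lemma 3.2 (Grid Decomposition).** All but at most $W^3$ blocks of $V$ can be partitioned into grids.

*Proof.* Let $\ell$ be the common depth, and remove grids until none remains. Call a block *heavy* if its depth is a multiple of $\omega$ and it contains at least $W$ remaining members of $V$. If the universe is not heavy, we are done.

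A heavy block has depth at most $\ell-\omega$. Fewer than $F$ of its $W$ parts are heavy, since otherwise a grid would remain. The heavy blocks therefore form a tree with at most $t$ levels and fewer than $F$ children per node. There are at most $F^t\le W$ of them.

Every remaining member lies in a non-heavy part of a heavy block. There are at most $W^2$ such parts, and each holds fewer than $W$ members. ∎

**Lemma 3.3 (Recovery).** Given this decomposition, there is a jump program with $O(\kappa|V|)$ cells, one entry per family, and one exit per family member, with the following property. If it is entered at a family and $x$ lies in a member $v$ of that family, it reaches the exit of $v$ in three jumps.

*Proof.* We treat each grid separately. Choose $o_\phi$ independently and uniformly from $\{\phi F,\dots,\phi F+F-1\}$. These offsets are distinct. For $c\in[FW+W]$, let

$$A_c=\{a\in A:\ o_\phi+a=c\text{ for some }\phi\}.$$

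The size of $A_c$ is the number of $\phi$ with $c-o_\phi\in A$, which is a sum of independent indicators. For each $a\in A$, only one $\phi$ can satisfy $o_\phi=c-a$, and it does so with probability $1/F$. So the mean is at most 1. With probability at least $3/4$, every $A_c$ has at most $\kappa$ elements. Fix such offsets.

Next choose offsets $o'_c\in[2\kappa FW]$ one at a time, so that the sets $o'_c+A_c$ are pairwise disjoint. The sets $A_c$ have $FW$ elements in total. At each step at most $\kappa FW$ offsets are forbidden, so at least half are allowed.

Suppose $x\in v_{\phi,a}$. Then $x\in u$, and its digit in $u$ is $a$. The entry of family $\phi$ makes a digit jump in $u$ to position $c=o_\phi+a$ of a first table. That cell makes another digit jump in $u$, to position $o'_c+a$ of a second table.

Since $a\in A_c$, this second position determines the pair $(c,a)$. The pair determines $o_\phi=c-a$, and hence $\phi$. We can therefore store a goto to the exit of $v_{\phi,a}$ there. The grid has $FW$ members and uses $O(\kappa FW)$ cells. ∎

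**Lemma 3.4 (Probe).** Let $\ell<\ell'\le\min\{\ell+\tau,w\}$. There is a jump program with $O(n\log^2m+\sqrt m)$ cells, time $O(1)$, and one entry for each $v\in T_\ell$. When entered at $v$ with $x\in v$, it reaches an exit $\langle v'\rangle$ if $x\in v'\in T_{\ell'}$. If there is no such $v'$, it reaches an exit $\langle v,\bot\rangle$.

*Proof.* The children of $v$ are now the blocks of $T_{\ell'}$ inside it. Their digits lie in $[F]$. Apply Lemma 3.2 to $V=T_\ell$. Each leftover block gets a private table of at most $F$ gotos, for a total of at most $W^3F\le\sqrt m$ cells.

Consider a family $\Phi$ whose members have $E$ children in total, so $F\le E\le m$. Choose independent uniform offsets $o_v\in[E]$ for $v\in\Phi$. For $c\in[2E]$, let $\Phi_c$ be the set of $v\in\Phi$ that have a child with digit $c-o_v$. The size of $\Phi_c$ is a sum of independent indicators with mean at most 1. With probability at least $3/4$, all these sizes are at most $\kappa$. Fix such offsets.

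A uniformly random map $\Phi\to[\kappa^2]$ is injective on a given $\Phi_c$ with probability at least $1/2$. Draw $\kappa$ independent maps $h_1,\dots,h_\kappa$. With probability at least $1-2E\cdot2^{-\kappa}\ge3/4$, every $c$ has an index $r(c)$ such that $h_{r(c)}$ is injective on $\Phi_c$. Fix such maps. They are used only to wire the program and are never evaluated by a query.

Take $\kappa+1$ copies of the recovery program, numbered $0,\dots,\kappa$ and shared by all families. Give $\Phi$ one *hint table* and $\kappa^2$ *test tables*, each with $2E$ cells. A query entering at $v\in\Phi$, with digit $a$ in $v$, proceeds as follows.

1. It jumps to position $c=o_v+a$ of the hint table.
2. That cell goes to the entry of $\Phi$ in recovery copy $r(c)$. The query arrives at the exit of $v$ in this copy.
3. For $r\ge1$, the exit of $v$ in copy $r$ makes a digit jump in $v$, with offset $o_v$, into test table $h_r(v)$. So the query reaches position $c$ of test table $h_{r(c)}(v)$.
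4. Position $c$ of test table $y$ is assigned the block $\hat v\in\Phi_c$ with $h_{r(c)}(\hat v)=y$, if there is one. There is at most one. The cell tests whether $x$ lies in the child of $\hat v$ with digit $c-o_{\hat v}$. If so, it goes to the exit of that child.
5. If no block is assigned or the test fails, the query goes to the entry of $\Phi$ in recovery copy 0. The exit of $v$ in that copy is $\langle v,\bot\rangle$.

If $x$ lies in a child of $v$, then $v\in\Phi_c$. Hence $\hat v=v$ and the test succeeds. Otherwise $x$ lies in no block of $T_{\ell'}$, so no test can succeed, and step 5 returns $\langle v,\bot\rangle$.

The values $E$ sum to at most $n$ over all families. The tables, tests and recovery copies therefore use $O(\kappa^2n)$ cells. ∎

**Theorem 3.5 (RMI Height and Size).** For every PLA $f$ with at most $m$ segments, there is a linear RMI that outputs $f(x)$ for every $x\in[2^w]$. It has size at most $2m+O(m/\log m)$ and height

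$$O\Big(\min\Big\{\log m,\ \frac w{\log m}+\log\log m\Big\}\Big).$$

Every non-leaf model has the form $b+(x-s)/2^j$, where $b$ and $s$ are $O(w)$-bit integers and $0\le j\le w$. The RMI can be built from $f$ in expected $O(m)$ word operations.

*Proof.* Normalize $f$, and set $s_\iota=2^w$ for $\iota\ge m$. Let $\iota(x)$ be the index of the segment containing $x$.

*The last layers.* Fix an integer $q$. For $j=q,\dots,0$, build a layer of $\lceil m/2^j\rceil$ models, in which $x$ should visit position $\lfloor\iota(x)/2^j\rfloor$. For $j\ge1$, the model at position $i$ is

$$2i+1+\big(x-s_{(2i+1)2^{j-1}}\big)/2^w.$$

Its floor is the correct position in the next layer. For $j=0$, the models are the segments of $f$. These layers hold at most $2m+q+1$ models.

If $t>\omega$, then $w/\log m=\Omega(\log m)$, and taking $q=\lceil\log m\rceil$ proves the theorem. Assume now that $t\le\omega$. Take $q=\lceil C\log\log m\rceil$ for a sufficiently large constant $C\ge8$. Let $P$ consist of the starting points $s_{i2^q}$ with $i2^q<m$, so that $n=\lceil m/2^q\rceil$. It remains to compute

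$$\lfloor\iota(x)/2^q\rfloor=|\{p\in P:p\le x\}|-1.\tag{5}$$

*Reduction to a prefix search.* Let $\lambda(x)$ be the largest $\ell$ such that $x$ lies in a block $v\in T_\ell$. That block determines (5). This is clear if $\lambda(x)=w$. Otherwise exactly one half of $v$ meets $P$, the query lies in the other half, and (5) is constant on that half.

We find the block in four stages.

1. Walk along the depths $0,\omega,2\omega,\dots,w$, where the last step may be shorter. If the walk succeeds, we are done. Otherwise its exit gives a multiple $\ell$ of $\omega$ with $\ell\le\lambda(x)<\min\{\ell+\omega,w\}$.
2. In a separate subprogram for each $\ell$, walk again from the root. Use steps of $\omega$ down to depth $\ell$, then steps of $\tau$ down to $\min\{\ell+\omega,w\}$, again allowing a shorter last step. There are at most $3t$ steps. The walk fails and gives $\alpha\le\lambda(x)<\alpha'$, with $\alpha'-\alpha\le\tau$.
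3. In a separate subprogram for each such pair $(\alpha,\alpha')$, walk from the root to depth $\alpha$ in at most $t$ steps. This walk succeeds and gives the block $v\in T_\alpha$ containing $x$.
4. While $\alpha'>\alpha+1$, apply Lemma 3.4 from depth $\alpha$ to depth $\alpha''=\lfloor(\alpha+\alpha')/2\rfloor$. Use a separate subprogram for each pair $(\alpha,\alpha')$. On exit $\langle v'\rangle$, continue with $v'$ and $(\alpha'',\alpha')$. On exit $\langle v,\bot\rangle$, continue with $v$ and $(\alpha,\alpha'')$.

Stage 4 maintains $x\in v\in T_\alpha$ and $\alpha\le\lambda(x)<\alpha'$. It ends after at most $\lceil\log\tau\rceil$ rounds, at a terminal cell that stores (5).

The total time is at most some $h=O(t+\log\log m)$. There are $O(w^2)=O(\log^4m)$ subprograms, so the program has $O((n+\sqrt m)\log^6m)$ cells.

*From the program to layers.* Let layer 0 hold the start cell, and let each of the layers $1,\dots,h$ be a copy of the whole program. An instruction (4) is a linear model followed by the rounding of Definition 2.3. Before layer $h$, a terminal cell becomes the constant model that points to its own position. In layer $h$, it becomes the constant (5). Append the last layers constructed above. No query is ever clamped.

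Since $h=O(\log m)$, the new layers hold $O((n+\sqrt m)\log^7m)=O(m/\log m)$ models. The height is $h+q+2$. This is both $O(\log m)$ and $O(w/\log m+\log\log m)$.

*Construction time.* Each random choice above succeeds with probability at least $1/2$. We check it directly and redraw it on failure, so the resulting RMI is always correct.

To find the grids, visit once each block whose depth is a multiple of $\omega$ and that contains a member of $V$. Remove grids from it while it has $F$ heavy parts. Removals never create heavy blocks, so the counting in Lemma 3.2 applies after one pass.

The program is thus built in expected time $(n+\sqrt m)\log^{O(1)}m$, with an exponent independent of $C$. This is $O(m)$ when $C$ is large enough. ∎

The RMI equals $f$ on the whole universe, so it also inherits any guarantee that $f$ gives for absent keys.

**Corollary 3.6 (Polynomial Universes).** Fix $0<\delta\le1$ and suppose $w=O(\log N)$. Let $m^*$ be the least number of segments in an $\epsilon$-PLA of $\mathcal K$. Then $\mathcal K$ has an $\epsilon$-accurate linear RMI of size $O(m^*+N^\delta)$ and height $O(\log\log N)$.

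*Proof.* Apply Theorem 3.5 with $m=\max\{m^*,\lceil N^\delta\rceil\}$. ∎

## 4 Can RMIs Be Any Shallower?

In the lower bounds of this section and the next, $\epsilon$ is a constant. Models may have arbitrary real coefficients, and accuracy is required only on the stored keys.

### 4.1 Hard Key Sets

Call a set $y_1<\dots<y_q$ *$e$-linear* if some linear function $g$ satisfies $|g(y_r)-r|\le e$ for all $r$. Let

$$X_0=\{0,1,\dots,4\epsilon\}\cup\{8\epsilon+3\},\qquad L_0=8\epsilon+4.$$

The set $X_0$ is not $\epsilon$-linear. Its initial run forces a slope of at least $1/2$. The function then grows by more than $2\epsilon+1$ across the last gap, while the rank grows by 1.

Given integers $B\ge2$ and $\Delta\ge1$, let $X_{j+1}$ be the union of the translates of $X_j$ by

$$0,\ L_j,\ \dots,\ (B-1)L_j\qquad\text{and}\qquad(\Delta+1)BL_j.$$

Set $L_{j+1}=(\Delta+2)BL_j$. We call the first $B$ copies *near* and the last one *far*.

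The *frame* of a copy $z+X_j$ is the real interval $[z,z+L_j)$. It contains the copy and the pairwise disjoint frames of its $B+1$ subcopies. The set $X_j$ is a union of $2(B+1)^j$ runs of consecutive integers, so it has an error-free PLA with at most that many segments.

### 4.2 Lower Bounds

**Lemma 4.1 (Limited Resolution).** Take $B=2$ and $\Delta=M$. Every $\epsilon$-accurate linear RMI of size at most $M$ for the key set $X_h$ has height greater than $h+1$.

*Proof.* Suppose a non-leaf model $ax+b$ receives all of a copy $z+X_{j+1}$. We show that it sends all of some subcopy to a single model. This is clear if $a=0$.

Otherwise, call the numbers $(r-b)/a$, for integers $1\le r<M$, *thresholds*. They are equally spaced. If two keys are sent to different models, the closed interval between them contains a threshold.

If both near copies are split, each of their frames contains a threshold. The spacing is then less than $2L_j$, so every threshold is less than $z+L_j+2ML_j$. The far copy begins at $z+2(M+1)L_j$, and is therefore not split.

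The root receives all of $X_h$. If the height were at most $h+1$, induction would give a leaf that receives a whole copy of $X_0$. These keys have consecutive ranks and are not $\epsilon$-linear, a contradiction. ∎

**Theorem 4.2 (Optimality).** Fix $\epsilon$ and $c$. Let $w\ge2\log m$ and $m\le M\le m\log^cm$. Consider the key sets in $[2^w]$ that have an $\epsilon$-PLA with at most $m$ segments.

**(a)** Suppose a deterministic cell-probe data structure stores $M$ cells of $O(\log m)$ bits and returns $\epsilon$-accurate predictions on all these key sets. Suppose it reads only its own cells. Then it needs $\Omega(\log\log m)$ probes in the worst case.

**(b)** On one of these key sets, every $\epsilon$-accurate linear RMI of size at most $M$ has height

$$\Omega\Big(\min\Big\{\log m,\ \frac w{\log m}+\log\log m\Big\}\Big).$$

*Proof.* (a) Let $n$ be the largest power of 4 smaller than $m$. Put $\ell=\frac32\log n$ and $L=2\epsilon+2$. For an $n$-element set $Y\subseteq[2^\ell]$, define

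$$\mathcal K_Y=[2^\ell L]\setminus\{yL+r:\ y\in Y,\ 1\le r<L\}.$$

This set lies in $[2^w]$ and has at most $n+1\le m$ runs. So it is one of the key sets under consideration.

For each $y\in[2^\ell]$, the point $yL$ is a key. Its rank is $yL+1-(2\epsilon+1)\nu(y)$, where $\nu(y)=|\{y'\in Y:y'<y\}|$. Every $\epsilon$-accurate $f$ therefore satisfies

$$\nu(y)=\Big\lfloor\frac{yL+1-f(yL)}{2\epsilon+1}+\frac12\Big\rfloor.\tag{6}$$

Given $\nu(y)$, two probes into a sorted copy of $Y$ find the predecessor of $y$. Each cell of the data structure fits in $O(1)$ cells of $\ell$ bits. Theorem 2.4 now gives (a).

(b) Apply Lemma 4.1 with the largest $h$ satisfying $2\cdot3^h\le m$ and $L_0(2M+4)^h\le2^w$. This gives a key set that requires height $\Omega(\min\{\log m,w/\log m\})$.

It remains to find a key set that requires height $\Omega(\log\log m)$, since the harder of the two sets then proves (b). Suppose every $\mathcal K_Y$ has an $\epsilon$-accurate RMI of size at most $M$ and height at most $H$. We must encode its real coefficients in few bits.

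On queries $x=yL$, each non-leaf model acts as a map of the form

$$y\mapsto\lfloor ay+b\rfloor\ \text{ clamped to }[M'],\qquad y\in[2^\ell],\quad M'\le M.$$

So does each leaf, after composing it with (6) and clamping to $[n+1]$.

Such a map is determined by $M'$ and by the signs of $ay+b-r$, for $y\in[2^\ell]$ and integers $1\le r<M$. These signs are constant on each face of an arrangement of at most $2^\ell M$ lines in the $(a,b)$-plane. The arrangement has $O((2^\ell M)^2)$ faces, counting edges and vertices.

Each map can thus be stored in $O(\log m)$ bits, together with the address of the next layer. We obtain a predecessor structure with $O(M)$ cells and $O(H)$ probes. Theorem 2.4 gives $H=\Omega(\log\log m)$. ∎

## 5 Why Can't PGM-Indexes Catch Up?

Write $\beta=\log(2\epsilon_i+1)$ and $w'=\max\{1,w-\log m\}$. In Theorems 5.2 and 5.3, $\epsilon_i$ may depend on $m$.

### 5.1 The Cost of Keeping Order

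An *ordered hierarchy* of height $H$ for $\mathcal K$ is a sequence of finite sets $S_0,\dots,S_{H-1}\subset\mathbb R$ with $|S_{H-1}|\le1$ that satisfies two conditions for every interval $J$.

* If $J$ misses $S_0$, then $\mathcal K\cap J$ is $\epsilon$-linear.
* If $j\geq1$ and $J$ misses $S_j$, then $S_{j-1}\cap J$ is $\epsilon_i$-linear.

Its size is $\sum_j|S_j|$.

**Lemma 5.1 (Ordered Indexes).** Every $(\epsilon_i,\epsilon)$-PGM-Index gives an ordered hierarchy of the same height and no greater size. So does every $\epsilon$-accurate order-preserving linear RMI, with $\epsilon_i=1$.

*Proof.* For a PGM-Index, let $S_j$ be the starting points of level $j$. An interval that misses $S_j$ is covered by a single segment of that level.

For an RMI, let $S_j$ be the set of integers $1\le x<2^w$ with $p_{H-1-j}(x-1)\ne p_{H-1-j}(x)$. Monotonicity gives $|S_j|<M_{H-1-j}$. The keys in an interval that misses $S_0$ share a leaf, so they are $\epsilon$-linear.

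Now let $j\geq1$, let $J$ miss $S_j$, and let $y_1<\dots<y_q$ be the points of $S_{j-1}\cap J$, with $q\ge1$. All integers from $y_1-1$ to $y_q$ use the same model $ax+b$ in layer $H-1-j$. Its slope is positive.

If $a\le1$, then $\lfloor ax+b\rfloor$ grows by at most 1 per step. It is not clamped at any $y_r$, and its values at $y_1,\dots,y_q$ are consecutive integers. If $a>1$, it grows at every step and is not clamped on $[y_1,y_q-1]$, so the $y_r$ themselves are consecutive integers. In both cases the set is 1-linear. ∎

**Theorem 5.2 (Lower Bound for Ordered Indexes).** Fix $\epsilon$. For every $\epsilon_i$ and every $M\ge m$, some key set in $[2^w]$ has an $\epsilon$-PLA with at most $m$ segments, yet each of its $(\epsilon_i,\epsilon)$-PGM-Indexes of size at most $M$ has height

$$\Omega\Big(\min\Big\{\frac{\log m}\beta,\ \sqrt{\frac{w'}\beta},\ \frac{w'}{\log(2M/m)}\Big\}\Big).\tag{7}$$

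With $\epsilon_i=1$, the same bound holds for $\epsilon$-accurate order-preserving linear RMIs.

*Proof.* By Lemma 5.1, it suffices to consider ordered hierarchies. Put $B=2\epsilon_i+2$. Let $h\ge1$ be any integer with

$$2(B+1)^h\le m,\qquad h\big(\log(5M/m)+h\log(B+1)\big)\le w-\log(mL_0).\tag{8}$$

We construct a key set that requires height greater than $h$. Set

$$R=\Big\lfloor\frac m{2(B+1)^h}\Big\rfloor,\qquad\Delta=\lceil M/R\rceil+2\epsilon_i.$$

Let $\mathcal K$ consist of $R$ copies of $X_h$ in consecutive frames starting at 0. It has an error-free PLA with at most $m$ segments.

Since $R\ge m/(4(B+1)^h)$, we have $\Delta+2\le5(M/m)(B+1)^h$. By (8), the frames have total length

$$RL_h\le mL_0(\Delta+2)^h\le2^w.$$

So $\mathcal K\subseteq[2^w]$.

Suppose an ordered hierarchy for $\mathcal K$ has size at most $M$ and height $H\le h$. One of the $R$ frames contains at most $M/R$ of its points, counted over all levels. We work inside that frame.

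*Claim.* For each $j<H$, the frame of every copy of $X_j$ meets $S_j$.

The claim holds for $j=0$, because $X_0$ is not $\epsilon$-linear. Assume it for $j$, where $j+1<H$. Suppose the frame $J$ of a copy of $X_{j+1}$ misses $S_{j+1}$. Then the points $y_1<\dots<y_q$ of $S_j\cap J$ are fitted within $\epsilon_i$ by a linear function $g$, and $q\le M/R$.

Each of the $B$ near frames contains one of these points, so $y_B-y_1<BL_j$. Also $g(y_B)-g(y_1)\ge B-1-2\epsilon_i=1$. Hence the slope of $g$ is at least $1/(BL_j)$.

The far frame contains a point too, so $y_q-y_1\ge\Delta BL_j$. Therefore

$$\Delta\le g(y_q)-g(y_1)\le q-1+2\epsilon_i<\Delta.$$

This contradiction proves the claim.

Since $H-1<h$, our frame contains at least two disjoint frames of copies of $X_{H-1}$. The claim gives $|S_{H-1}|\ge2$, which is impossible. Thus $H\geq h+1$.

Finally, take the largest $h$ satisfying (8), or $h=0$ if there is none, in which case $H\geq h+1$ is trivial. Then $h+1$ violates one of the two inequalities. If $w'>2\log L_0$, the right side of the second is at least $w'/2$, and the violation gives (7). Otherwise (7) is bounded by a constant, and $H\ge1$ suffices. ∎

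A segment that resolves a dense cluster must be steep. In a sorted level, a steep segment can cross an empty region only if the level below spends many entries on that region. The RMI of Section 3 lends those entries to other parts of the key set.

### 5.2 A Matching Construction

The next construction expresses the idea of Willard's q-fast trie [15] as a stack of PLAs.

**Theorem 5.3 (PGM-Index Height and Size).** Every $\epsilon$-PLA of $\mathcal K\subseteq[2^w]$ with at most $m$ segments can, after normalization, be extended to an $(\epsilon_i,\epsilon)$-PGM-Index of size at most $2m$ and height

$$O\Big(1+\min\Big\{\frac{\log m}\beta,\ \sqrt{\frac{w'}\beta}\Big\}\Big).$$

*Proof.* Put $r=\lceil\sqrt{w'/\beta}\rceil+20$ and $d=\lceil r\beta/2\rceil$.

*Lower levels.* Build each new level by covering groups of $2\epsilon_i+1$ consecutive starting points with constant segments. Level $j$ then has $\lceil m2^{-j\beta}\rceil$ segments. Stop at level $r$, or earlier if one segment remains. These levels have total size at most $1.5m+O(\log m)$.

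If one segment remains, the height is at most $1+\min\{r,\lceil\log m/\beta\rceil\}$ and we are done. Otherwise $r\beta<\log m$. The set $P$ of starting points of level $r$ then has size $n$, where $m2^{-r\beta}\le n\le2m2^{-r\beta}$.

*Upper levels.* Define partitions of $[2^w]$ into blocks. Let $\Pi_0$ have one part, and let $\Pi_1$ have $2^{\lfloor\log n\rfloor}$ equal parts. For $j\ge1$, obtain $\Pi_{j+1}$ by cutting each part of $\Pi_j$ that meets $P$ into $2^d$ equal parts, or into singletons if it is too short. Stop at the first $D\geq1$ for which every point of $P$ is a singleton of $\Pi_D$. We have $D\le2r+4$, because

$$w-\lfloor\log n\rfloor\le w'+r\beta+1\le(2r+3)d.$$

Add levels whose segments are the parts of $\Pi_D,\dots,\Pi_0$, in that order. Each part of $\Pi_D$ lies within one segment of level $r$, so a constant predicts that segment exactly. For $j<D$, each part of $\Pi_j$ is a union of equal parts of $\Pi_{j+1}$. A linear function predicts their starting points exactly, and its floor locates every query in the part.

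The height is at most $3r+6$. Each partition has at most $Dn2^d$ parts, so the upper levels have total size at most

$$(2r+5)^2n2^d\le4(2r+5)^2\,3^{-r/2}\,m\le m/10.$$

Here we used $2^\beta\geq3$ and $r\ge21$. The whole index has at most $2m$ segments. ∎

Theorems 5.2 and 5.3 match for every $w$ when $2m\le M=O(m)$. They also match for $2m\le M\le m\log^{O(1)}m$ when $w\ge2\log m$, since the third term of (7) is then at least a constant times the second. For constant $\epsilon_i$, this proves that (2) is tight.

Raising $\epsilon_i$ lowers the height but lengthens each internal search. If every level is charged $\beta$ steps, the worst-case cost in the latter regime is $\Omega(\min\{\log m,\sqrt{w\beta}\})$. Tuning $\epsilon_i$ therefore does not close the gap.

**Corollary 5.4 (Exponential Separation).** Fix $\epsilon$, $\epsilon_i$ and $c$. For infinitely many $N$, there is a set of $N$ integer keys in a universe of size $O(N^2)$ with both of the following properties.

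* It has an $\epsilon$-accurate linear RMI of size $O(N)$ and height $O(\log\log N)$.
* Every $(\epsilon_i,\epsilon)$-PGM-Index of size at most $N\log^cN$ has height $\Omega(\sqrt{\log N})$. So does every $\epsilon$-accurate order-preserving linear RMI of that size.

*Proof.* Use the key set of Theorem 5.2 with $w=\lceil2\log m\rceil$ and $M=\lceil m\log^{c+1}m\rceil$. It has $N=(4\epsilon+2)R(B+1)^h=\Theta(m)$ keys. A 1-linear set is also $\epsilon_i$-linear, so the same key set is hard for order-preserving RMIs. Theorem 3.5 gives the first property. ∎

### 5.3 Case Study: Integer Gaps with a Finite Mean

Liu et al. [9] asked whether sub-logarithmic height survives correlation between gaps. For integer keys, Theorem 5.3 gives an answer that depends only on the average gap.

**Corollary 5.5.** Let $N$ distinct integer keys have average gap $\bar g$, and let $G\ge1$. Let $m$ be the larger of $\lceil N/G\rceil$ and the least number of segments in an $\epsilon$-PLA of the keys. Then the keys have a PGM-Index of size $O(m)$ and height $O(\sqrt{\log(2\bar gG)})$.

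If the gaps are random positive integers, each with mean at most $\mu$, the expected height is $O(\sqrt{\log(2\mu G)})$ under arbitrary dependence.

*Proof.* After a translation, the keys fit in a universe of size $2^w\le2\bar gN$. So $w'\le\log(2\bar gG)$. Apply Theorem 5.3, and then Jensen's inequality. ∎

For fixed $\mu$ and $G$, this bound does not grow with $N$. Such keys fill a constant fraction of their range, so the gap model with integer keys is an easy case for routing. The corollary relies on integrality and does not cover the real-valued gaps studied in [1].

## 6 Related Work

**Learned Indexes.** Kraska et al. [8] introduced the RMI and noted that it need not be a tree. Corollary 5.4 shows how much its freedom of routing can be worth. Ferragina and Vinciguerra [5] introduced the PGM-Index. The questions studied here, and the separate internal error parameter, come from Liu et al. [9]. Routing to PLA segments through a table of leading bits, as at the top of Theorem 5.3, also appears in RadixSpline [7].

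**Learned Index Theories.** Ferragina et al. [4] proved that a segment covers on the order of $\epsilon^2$ keys under i.i.d. gaps with finite variance. Chen and Zhang [1] give exact constants and the closest earlier results on height. Any such bound on the number of segments can be substituted for $m$ in our theorems.

Zeighami and Shahabi [16] and Croquevielle et al. [3] bound the expected lookup time for i.i.d. keys. Croquevielle, Sokolovskii and Heinis [2] prove lower bounds on the final search, and leave the effect of the routing structure open. Sections 4 and 5 address that effect for linear models in the worst case.

**Predecessor Search and Hashing.** Doubly logarithmic search on a word RAM is classical [13, 14] and is optimal for polynomial universes in near-linear space [11]. We do not improve these bounds. Our contribution is to attain them, for polynomial universes, by a sequence of rounded linear functions, and to determine where that becomes impossible.

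Sampling and binary search over prefix lengths come from Willard's y-fast trie [14]. Overlapping sparse rows by offsets is the row displacement method analyzed by Tarjan and Yao [12]. Separating a small collision set in a quadratic range follows Fredman, Komlós and Szemerédi [6]. These methods retain working information across probes. Lemmas 3.1–3.4 are what allow them to run when only the query and the current address are available.

## 7 Conclusion and Future Work

For constant errors, near-linear size and $w\ge2\log m$, we determined the worst-case heights of linear RMIs and PGM-Indexes up to constant factors. When $w=O(\log m)$ as well, a linear RMI attains the optimal height $\Theta(\log\log m)$ with no assumption on the distribution of the integer keys. PGM-Indexes and order-preserving RMIs need height $\Omega(\sqrt{\log m})$.

**Future Work.** ❶ The lower-order term in Theorem 3.5 is small only for very large $m$. It is open whether overlapping ranges help at realistic sizes, and whether a training procedure can find them. ❷ Our indexes are static, and we do not know whether the RMI bound can be maintained under efficient updates. ❸ Apart from Theorem 4.2(a), our lower bounds assume linear models. The corresponding bounds for splines and small neural networks remain to be found.
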